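\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[bf,small]{titlesec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{pr}{\longrightarrow}}

\title{\bf A short proof for a test of the $k$ sample\\
Behrens-Fisher problem in high dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cao, Park and He found the asymptotic size and power of a test for
the equality of $k$ high dimensional mean vectors under unequal covariance
matrices. We give a short, self-contained proof of their theorems, under the
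same assumptions and for both of their variance estimators. The limit law comes
from the one dimensional central limit theorem and the orthogonality of the
terms of a quadratic form. No martingale or replacement argument is needed.
The three trace estimators in the test are treated together: each is a multiple
of the squared norm of a Gram matrix after a projection that removes a
vanishing fraction of the dimensions.
\end{abstract}

\section{Introduction}
When the dimension $p$ of the data exceeds the sample size $n$, sample
covariance matrices are singular, and tests on mean vectors are commonly built
from Euclidean distances. Given $k$ independent samples with means $\bm\mu_l$
and positive definite, possibly different, covariance matrices $\bm\Sigma_l$,
the $k$ sample Behrens-Fisher problem is to test
\begin{equation}\label{eq:H}
H_0:\ \bm\mu_1=\cdots=\bm\mu_k\quad\text{versus}\quad
H_1:\ \bm\mu_l\ne\bm\mu_s\ \text{for some } l,s.
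\end{equation}
For two samples, see Bai and Saranadasa (1996) and Chen and Qin (2010). For
several samples, see Schott (2007), who assumed a common covariance matrix, and
Hu et al.\ (2017) and Yamada et al.\ (2020), who did not. Cao, Park and He
(2017) proposed a statistic that weights the groups by their sizes, and derived
its asymptotic size and power.

Limit laws for such statistics are usually proved in one of two ways. Chen and
Qin (2010), Hu et al.\ (2017) and Cao, Park and He (2017) verify the conditions
of a martingale central limit theorem. Xu, Zhang and Wu (2014), Wang and Xu
(2022) and Wang (2026) pass to a Gaussian quadratic form by an invariance
principle. In both approaches the estimation of the variance requires a separate
argument.

The purpose of this paper is to prove the theorems of Cao, Park and He with less
work. The main term of their statistic is a quadratic form in independent
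normalized sums. Each sum is close to a normal variable by the classical central
limit theorem. The resulting errors in the quadratic form are orthogonal, so the
relative error is small however many sums there are. Orthogonality also handles
the variance estimators, once they are written as projections of a Gram matrix.

The tools are not new. Quantile coupling with convergence of moments is the idea
behind the metric of Mallows (1972) and Bickel and Freedman (1981), and Dehling
and Mikosch (1994) used coupling for degenerate $U$-statistics. The closest use
of coupling known to us is in Liu, Yan and Wang (2026, Appendix A.8), who treat
a quadratic form in an asset pricing test by independent scalar couplings
obtained from Sakhanenko's strong approximation. Viewing the centering of a
matrix as a projection is also familiar; see Sz\'ekely and Rizzo (2014).

Section~\ref{sec:2} fixes the notations, model and assumptions.
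Section~\ref{sec:3} describes the test and states the results.
Section~\ref{sec:4} compares the proof with earlier ones, and
Section~\ref{sec:5} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:2}
The setting is that of Cao, Park and He (2017).

\subsection{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm of vectors or matrices, and $\|\cdot\|_{\rm op}$ for the
operator norm. Limits are taken as $n\to\infty$, with $p$ depending on $n$ in an
arbitrary way, and $a\sim b$ means $a=\{1+o(1)\}b$.

Group $l$ has size $n_l$, sample mean $\overline{\bm X}_l$ and unbiased sample
covariance matrix $\bm S_l$. The unbiased sample covariance matrices of its
first $[n_l/2]+1$ observations and of the remaining ones are $\bm S_{l1}$ and
$\bm S_{l2}$. Put $n=\sum_l n_l$, $w_l=n_l/n$,
$\overline{\bm X}=\sum_l w_l\overline{\bm X}_l$ and
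\[
\theta_{ls}=\tr(\bm\Sigma_l\bm\Sigma_s)>0,\qquad
\tau^2=\tr\Big\{\Big(\sum_{l}\bm\Sigma_l\Big)^2\Big\}=\sum_{l,s}\theta_{ls}.
\]

\subsection{Model}
The observations are
\[
\bm X_{li}=\bm\mu_l+\bm\Gamma_l\bm Z_{li},\qquad i=1,\ldots,n_l,\quad l=1,\ldots,k,
\]
where $\bm\Gamma_l$ is $p\times r$ and
$\bm\Gamma_l\bm\Gamma_l\trans=\bm\Sigma_l$. All the coordinates $z_{lij}$ of all
the vectors $\bm Z_{li}$ are independent, with mean $0$, variance $1$ and fourth
moment $3+\gamma_l$. The numbers $k\ge2$ and $\gamma_l$ are fixed, and we put
$\kappa=2+\max_l|\gamma_l|$.

\subsection{Assumptions}
The following conditions refer to all $l,s,i,j\in\{1,\ldots,k\}$.
\begin{itemize}
\item[(A1)] $w_l\to\lambda_l\in(0,1)$.
\item[(A2)] $(\bm\mu_l-\bm\mu_s)\trans\bm\Sigma_l(\bm\mu_l-\bm\mu_s)=o(\tau^2/n)$.
\item[(A3)] $\tr(\bm\Sigma_l\bm\Sigma_s\bm\Sigma_i\bm\Sigma_j)=o(\tau^4)$.
\end{itemize}
Condition (A2) defines the local alternatives and is trivial under $H_0$.
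Condition (A3) excludes a dominant eigenvalue.

\section{Main results}\label{sec:3}

\subsection{The test statistic}
The statistic of Cao, Park and He for \eqref{eq:H} is
\begin{align}
T&=\sum_{l}\frac{n-n_l}{n(n_l-1)}\sum_{i\ne j}\bm X_{li}\trans\bm X_{lj}
-\sum_{l\ne s}\frac{n_ln_s}{n}\overline{\bm X}_l\trans\overline{\bm X}_s\nonumber\\
&=\sum_l n_l\|\overline{\bm X}_l-\overline{\bm X}\|^2-\sum_l(1-w_l)\tr\bm S_l.
\label{eq:T}
\end{align}
The second line follows from
$\sum_{i\ne j}\bm X_{li}\trans\bm X_{lj}
=(n_l-1)(n_l\|\overline{\bm X}_l\|^2-\tr\bm S_l)$.

Let $\bm\zeta_l=n_l^{-1/2}\sum_i\bm Z_{li}$, and stack these vectors into
$\bm\zeta\in\mathbb R^{kr}$. The coordinates of $\bm\zeta$ are independent. Let
$\bm P=\bm I_k-(\sqrt{w_lw_s})_{l,s}$, which is an orthogonal projection, and let
$\bm B$ be the symmetric matrix with blocks $P_{ls}\bm\Gamma_l\trans\bm\Gamma_s$.
Put $\bm d_l=\sum_s w_s(\bm\mu_l-\bm\mu_s)$, so that $\sum_l n_l\bm d_l=\bm0$.
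Substituting $\overline{\bm X}_l=\bm\mu_l+n_l^{-1/2}\bm\Gamma_l\bm\zeta_l$ in
\eqref{eq:T} gives
\begin{equation}\label{eq:dec}
T=(\bm\zeta\trans\bm B\bm\zeta-\tr\bm B)-R+L+\Delta,
\end{equation}
where
\[
R=\sum_l(1-w_l)\tr(\bm S_l-\bm\Sigma_l),\qquad
L=2\sum_l\sqrt{n_l}\,\bm d_l\trans\bm\Gamma_l\bm\zeta_l,\qquad
\Delta=\sum_l n_l\|\bm d_l\|^2.
\]

The test divides $T$ by an estimator of $\sigma_T$, where
\[
\sigma_T^2=2\sum_l\frac{n_l}{n_l-1}(1-w_l)^2\theta_{ll}+2\sum_{l\ne s}w_lw_s\theta_{ls}.
\]
For $l\ne s$, the trace $\theta_{ls}$ is estimated by
$\widehat\theta_{ls}=\tr(\bm S_l\bm S_s)$. For $\theta_{ll}$ there are two
choices, taken from Aoshima and Yata (2011) and from Bai and Saranadasa (1996):
\[
\widehat\theta_{ll}=\tr(\bm S_{l1}\bm S_{l2}),\qquad
\widetilde\theta_{ll}=\frac{(n_l-1)^2}{(n_l+1)(n_l-2)}
\Big\{\tr(\bm S_l^2)-\frac{(\tr\bm S_l)^2}{n_l-1}\Big\}.
\]
Inserting them in $\sigma_T^2$ gives $\widehat\sigma_T^2$ and
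$\widetilde\sigma_T^2$, respectively. The two test statistics are
$\widehat T_1=T/\widehat\sigma_T$ and $\widehat T_2=T/\widetilde\sigma_T$.

\begin{lemma}\label{lem:var}
Under (A1), for all $l$ and $s$,
\[
\widehat\theta_{ls}/\theta_{ls}\pto1,\qquad
\widetilde\theta_{ll}/\theta_{ll}\pto1,\qquad
\E\{\tr(\bm S_l-\bm\Sigma_l)\}^2\le\frac{\kappa\theta_{ll}}{n_l-1}.
\]
Consequently $\widehat\sigma_T/\sigma_T\pto1$,
$\widetilde\sigma_T/\sigma_T\pto1$ and $R/\tau\pto0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:A}. \end{proof}

\subsection{Asymptotic distributions of the test statistic}
The next lemma allows us to treat $\bm\zeta$ in \eqref{eq:dec} as a normal
vector, whatever its dimension.

\begin{lemma}\label{lem:couple}
Under (A1), there are numbers $\epsilon_n\to0$ and, on a common probability
space, a copy $\bm\zeta^*$ of $\bm\zeta$ and a vector
$\bm g$ with law $N(\bm0,\bm I_{kr})$ such that, for every nonrandom symmetric
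$\bm M$,
\[
\E\{(\bm\zeta^*)\trans\bm M\bm\zeta^*-\bm g\trans\bm M\bm g\}^2\le\epsilon_n\|\bm M\|^2.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:B}. \end{proof}

We can now state the two theorems of Cao, Park and He (2017). Let $\widehat T$
be either $\widehat T_1$ or $\widehat T_2$, let $\Phi$ be the standard normal
distribution function, and let $\xi_\alpha=\Phi^{-1}(1-\alpha)$ for
$\alpha\in(0,1)$. Put
\[
\widetilde{\bm\mu}=\sum_l\lambda_l\bm\mu_l,\qquad
\sigma^2=2\sum_l(1-\lambda_l)^2\tr(\bm\Sigma_l^2)
+2\sum_{l\ne s}\lambda_l\lambda_s\tr(\bm\Sigma_l\bm\Sigma_s).
\]

\begin{theorem}\label{thm:1}
If (A1), (A3) and $H_0$ hold, then $P(\widehat T\ge\xi_\alpha)\to\alpha$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:C}. \end{proof}

\begin{theorem}\label{thm:2}
If (A1)--(A3) hold, then
\[
P(\widehat T\ge\xi_\alpha)=\Phi(-\xi_\alpha+\delta)+o(1),\qquad
\delta=\frac{n}{\sigma}\sum_l\lambda_l\|\bm\mu_l-\widetilde{\bm\mu}\|^2.
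\]
The sequence $\delta$ need not be bounded.
\end{theorem}
\begin{proof} See Appendix~\ref{app:D}. \end{proof}

Since $\sum_l(1-\lambda_l)^2+\sum_{l\ne s}\lambda_l\lambda_s=k-1$, their results
for a common covariance matrix follow.

\begin{corollary}
If $\bm\Sigma_1=\cdots=\bm\Sigma_k$, both theorems hold with
$\sigma^2=2(k-1)\tr(\bm\Sigma_1^2)$.
\end{corollary}

\section{Theoretical comparisons}\label{sec:4}
We compare the work required here with that in the earlier arguments.

\begin{enumerate}
\item[$(i)$] \emph{Martingale proofs.} Hu et al.\ (2017) and Cao, Park and He
(2017) expand the second moment of a sum of conditional variances, cancel its
leading terms, and then check a Lindeberg condition. One could instead quote the
central limit theorem for quadratic forms of de Jong (1987), but that moves the
work into the quoted theorem. These steps are replaced here by
Lemma~\ref{lem:couple}, whose proof involves no covariance matrix.

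\item[$(ii)$] \emph{Invariance principles.} Reducing the statistic to a Gaussian
quadratic form and then diagonalizing is the plan of Xu, Zhang and Wu (2014) for
one sample and of Wang and Xu (2022) for two, and we follow it. They make the
reduction by a Stein type comparison and by Lindeberg's replacement method,
respectively. Replacement goes back to Rotar' (1979) for multilinear forms, and
Li, Pan and Zhou (2026, Appendix A.2) give a compact scalar version. Even that
version needs smooth test functions, a chain of hybrid statistics, a Taylor
expansion at each link and a sum of third moment remainders. We use the fact
that the coordinates of $\bm\zeta$ are already nearly normal. All of them are
exchanged at once, and the error is a single variance.

\item[$(iii)$] \emph{Variance estimation.} Cao, Park and He (2017) treat
$\widehat\theta_{ll}$ by computing conditional variances. For
$\widetilde\theta_{ll}$ they quote Hu et al.\ (2017), whose arXiv version refers
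in turn to earlier papers. Appendix~\ref{app:A} proves the consistency of all
three estimators by one argument. It never expands the terms containing sample
means or $(\tr\bm S_l)^2$, because their total effect is bounded by counting
linear constraints.
\end{enumerate}

\section{Concluding remarks}\label{sec:5}
The asymptotic size and power of the test of Cao, Park and He follow from
Lyapunov's theorem and orthogonality. Only four moments are used, and no
relation between $p$ and $n$ is imposed. Neither lemma needs (A2) or (A3).

The coupling does use the independence of the coordinates $z_{lij}$. This is
part of the model of Cao, Park and He, but Chen and Qin (2010) and Wang and Xu
(2022) allow some dependence among the coordinates, and our argument does not
cover their models. We also make no claim about rates of convergence.

\appendix
\section*{Appendix}
The only central limit theorem used is Lyapunov's: a sum of independent centered
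variables, whose variances add up to $1$ and whose fourth moments add up to
$o(1)$, tends in law to $N(0,1)$. We also use the following orthogonality,
familiar from the theory of $U$-statistics (Hoeffding, 1948).
\begin{itemize}
\item[(O)] Let $f_1$ and $f_2$ be square integrable functions of two different
subsets of a family of independent random elements. If each function has mean
zero in each of its arguments, the others being fixed, then $\E(f_1f_2)=0$.
\end{itemize}
To see this, integrate first over an argument that occurs in only one of the two
functions.

\section{Proof of Lemma \ref{lem:var}}\label{app:A}
Each estimator is computed from two lists $\bm Y_1,\ldots,\bm Y_m$ and
$\bm Y'_1,\ldots,\bm Y'_{m'}$ of centered observations $\bm X_{li}-\bm\mu_l$,
where $m,m'\to\infty$. There are two cases.
\begin{itemize}
\item[(a)] For $\widehat\theta_{ls}$ the lists are disjoint: they are two
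groups, or the two parts of one group.
\item[(b)] For $\widetilde\theta_{ll}$ both lists are the whole of group $l$.
\end{itemize}
Let $\bm\Sigma,\bm\Sigma'$ and $\bm S,\bm S'$ be the population and sample
covariance matrices of the lists. Put $\theta=\tr(\bm\Sigma\bm\Sigma')$,
$\bm G=(\bm Y_i\trans\bm Y'_j)_{i,j}$ and $\bm F=\bm G-\E\bm G$.

\medskip\noindent\emph{The estimators are projections.}
Let $\Pi$ be the orthogonal projection onto the $m\times m'$ matrices with zero
row sums and column sums and, in case (b), also zero trace. Let
$\bm C=\bm I_m-m^{-1}\bm1\bm1\trans$, and define $\bm C'$ likewise. In case (a),
$\Pi\bm M=\bm C\bm M\bm C'$. In case (b), the component along $\bm C$ is removed
as well, so $\Pi\bm M=\bm C\bm M\bm C-\langle\bm M,\bm C\rangle\bm C/(m-1)$.
Since $\E\bm G$ is $\bm0$ in (a) and a multiple of $\bm I_m$ in (b), we have
$\Pi\bm F=\Pi\bm G$. Also
$\|\bm C\bm G\bm C'\|^2=(m-1)(m'-1)\tr(\bm S\bm S')$ and, in (b),
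$\langle\bm G,\bm C\rangle=(m-1)\tr\bm S$. Hence
\[
\|\Pi\bm F\|^2=
\begin{cases}
(m-1)(m'-1)\,\widehat\theta_{ls}&\text{in case (a)},\\
(m+1)(m-2)\,\widetilde\theta_{ll}&\text{in case (b)},
\end{cases}
\]
and we must show that $\|\Pi\bm F\|^2/(mm'\theta)\pto1$.

\medskip\noindent\emph{The limit holds without the projection.}
For $\bm Z=\bm Z_{li}$ and symmetric $\bm M$, (O) gives
\[
\Var(\bm Z\trans\bm M\bm Z)=2\sum_{a\ne b}M_{ab}^2+(2+\gamma_l)\sum_aM_{aa}^2
\le\kappa\|\bm M\|^2.
\]
Take $\bm M=\bm\Gamma_l\trans\bm A\bm\Gamma_l$ with $\bm A$ positive
semidefinite, so that $\|\bm M\|\le\tr\bm M=\tr(\bm A\bm\Sigma_l)$. For
$\bm Y=\bm\Gamma_l\bm Z$ we obtain
\begin{equation}\label{eq:mom}
\Var(\|\bm Y\|^2)\le\kappa\theta_{ll},\qquad
\E(\bm Y\trans\bm A\bm Y)^2\le(1+\kappa)\{\tr(\bm A\bm\Sigma_l)\}^2,
\end{equation}
where the first bound uses $\bm A=\bm I_p$ and
$\|\bm\Gamma_l\trans\bm\Gamma_l\|^2=\theta_{ll}$. Thus the diagonal entries in
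case (b) contribute at most $\kappa m\theta$ to $\E\|\bm F\|^2$ and are
negligible. Every other entry is the inner product of two independent vectors.
It satisfies $\E F_{ij}^2=\theta$ and, by two applications of \eqref{eq:mom},
the first conditionally on $\bm Y_i$,
\[
\E F_{ij}^4\le(1+\kappa)\,\E(\bm Y_i\trans\bm\Sigma'\bm Y_i)^2\le(1+\kappa)^2\theta^2.
\]
Each entry shares an observation with at most $2(m+m')$ entries. So the sum of
these $F_{ij}^2$ has variance at most
$2mm'(m+m')(1+\kappa)^2\theta^2=o\{(mm'\theta)^2\}$, and Chebyshev's inequality
yields $\|\bm F\|^2/(mm'\theta)\pto1$.

\medskip\noindent\emph{The projection removes little.}
By (O), the entries of $\bm F$ are orthogonal, except that $F_{ij}=F_{ji}$ in
case (b). The second moments just found, together with $\kappa\ge2$, give
\begin{equation}\label{eq:dir}
\E\langle\bm F,\bm M\rangle^2\le\kappa\theta\|\bm M\|^2
\quad\text{for every $m\times m'$ matrix $\bm M$}.
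\end{equation}
The range of $\Pi$ is defined by at most $m+m'+1$ linear constraints. Summing
\eqref{eq:dir} over an orthonormal basis of the kernel of $\Pi$, we get
\[
\E\|\bm F-\Pi\bm F\|^2\le\kappa\theta(m+m'+1)=o(mm'\theta).
\]
As $\|\Pi\bm F\|^2=\|\bm F\|^2-\|\bm F-\Pi\bm F\|^2$, all three estimators are
ratio-consistent.

Finally, in case (b) we have
$\langle\bm F,\bm C\rangle=(m-1)\tr(\bm S-\bm\Sigma)$ and $\|\bm C\|^2=m-1$, so
the inequality in the lemma is \eqref{eq:dir} with $\bm M=\bm C$. The stated
consequences hold because $\sigma_T^2$ is a positive combination of the
$\theta_{ls}$, and $\theta_{ll}\le\tau^2$.\qed

\section{Proof of Lemma \ref{lem:couple}}\label{app:B}
Let $q_a$ be the quantile function of the $a$th coordinate of $\bm\zeta$, and put
$h_a=q_a\circ\Phi$. Take $\bm g$ with law $N(\bm0,\bm I_{kr})$ and set
$\zeta_a^*=h_a(g_a)$. Since the coordinates of $\bm\zeta$ are independent,
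$\bm\zeta^*$ has the same law as $\bm\zeta$. We claim that
\begin{equation}\label{eq:L4}
\max_a\E(\zeta_a^*-g_a)^4\to0.
\end{equation}
Let $a=a_n$ attain the maximum. The corresponding coordinate of $\bm\zeta$ is a
normalized sum $n_l^{-1/2}\sum_i z_{lij}$. Its fourth moment is
$3+\gamma_l/n_l\to3$, and it tends in law to $N(0,1)$ by Lyapunov's theorem.
Since $\Phi$ is continuous and strictly increasing, its quantiles converge too:
$h_a(x)\to x$ for every real $x$. Apply Fatou's lemma, under the standard normal
law, to the nonnegative functions $8h_a(x)^4+8x^4-\{h_a(x)-x\}^4$. It gives
$48\le48-\limsup\E(\zeta_a^*-g_a)^4$, which is \eqref{eq:L4}.

Now put
\[
\eta_{ab}=\zeta_a^*\zeta_b^*-g_ag_b=(\zeta_a^*-g_a)\zeta_b^*+g_a(\zeta_b^*-g_b).
\]
By \eqref{eq:L4}, the bounded fourth moments and the Cauchy-Schwarz inequality,
$\epsilon_n:=2\max_{a,b}\E\eta_{ab}^2\to0$. The variable $\eta_{ab}$ is a
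function of $g_a$ and $g_b$ with mean zero in each argument; for $a=b$ this
holds because $\zeta_a^*$ and $g_a$ both have second moment $1$. By (O), the
$\eta_{ab}$ with $a\le b$ are orthogonal. Therefore
\[
\E\Big(\sum_{a,b}M_{ab}\eta_{ab}\Big)^2
=\sum_aM_{aa}^2\,\E\eta_{aa}^2+4\sum_{a<b}M_{ab}^2\,\E\eta_{ab}^2
\le\epsilon_n\|\bm M\|^2,
\]
as required.\qed

\section{Proof of Theorem \ref{thm:1}}\label{app:C}
Assume (A1) and (A3). The quantities $\sigma_T^2$ and
$2\|\bm B\|^2=2\sum_{l,s}P_{ls}^2\theta_{ls}$ are combinations of the positive
numbers $\theta_{ls}$, with coefficients tending to the positive coefficients of
$\sigma^2$. Hence, for a constant $c>0$,
\begin{equation}\label{eq:scale}
\sigma_T^2\sim2\|\bm B\|^2\sim\sigma^2\ge c\tau^2.
\end{equation}
We have $\bm B=\bm D\trans(\bm P\otimes\bm I_p)\bm D$, where
$\bm D=\mathrm{diag}(\bm\Gamma_1,\ldots,\bm\Gamma_k)$ and $\bm P\otimes\bm I_p$
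is an orthogonal projection. So, by (A3) and \eqref{eq:scale},
\[
\|\bm B\|_{\rm op}\le\max_l\|\bm\Sigma_l\|_{\rm op}
\le\max_l\{\tr(\bm\Sigma_l^4)\}^{1/4}=o(\|\bm B\|).
\]
If $\beta_a$ are the eigenvalues of $\bm B$, then
$\bm g\trans\bm B\bm g-\tr\bm B$ has the law of $\sum_a\beta_a(g_a^2-1)$. This
sum has variance $2\|\bm B\|^2$, and
$\sum_a\beta_a^4\le\|\bm B\|_{\rm op}^2\|\bm B\|^2=o(\|\bm B\|^4)$. Lyapunov's
theorem gives $(\bm g\trans\bm B\bm g-\tr\bm B)/\sigma\dto N(0,1)$.
Lemma~\ref{lem:couple} transfers this limit to $\bm\zeta$, and $R/\sigma\pto0$
by Lemma~\ref{lem:var}. In view of \eqref{eq:dec},
\begin{equation}\label{eq:clt}
(T-L-\Delta)/\sigma\dto N(0,1),
\end{equation}
whatever the means are. By Lemma~\ref{lem:var} and \eqref{eq:scale}, we also have
$\widehat T=\{1+o_p(1)\}T/\sigma$. Under $H_0$, $L=\Delta=0$, so
$\widehat T\dto N(0,1)$.\qed

\section{Proof of Theorem \ref{thm:2}}\label{app:D}
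By the convexity of $\bm x\mapsto\bm x\trans\bm\Sigma_l\bm x$, (A2) and
\eqref{eq:scale},
\[
\E L^2=4\sum_l n_l\bm d_l\trans\bm\Sigma_l\bm d_l
\le4n\max_{l,s}(\bm\mu_l-\bm\mu_s)\trans\bm\Sigma_l(\bm\mu_l-\bm\mu_s)=o(\sigma^2).
\]
By (A1),
\[
\Delta=\frac n2\sum_{l,s}w_lw_s\|\bm\mu_l-\bm\mu_s\|^2
\sim\frac n2\sum_{l,s}\lambda_l\lambda_s\|\bm\mu_l-\bm\mu_s\|^2=\sigma\delta.
\]
Thus $W=(T-\Delta)/\sigma\dto N(0,1)$ by \eqref{eq:clt}, and
\[
\widehat T=\{1+o_p(1)\}\,[\,W+\{1+o(1)\}\delta\,].
\]
Every subsequence has a further subsequence along which
$\delta\to\delta_0\in[0,\infty]$. Along it, both $P(\widehat T\ge\xi_\alpha)$
and $\Phi(-\xi_\alpha+\delta)$ tend to $\Phi(-\xi_\alpha+\delta_0)$, where
$\Phi(\infty)=1$. Their difference therefore tends to $0$.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aoshima, M. and Yata, K. (2011). Two-stage procedures for high-dimensional
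data. \emph{Sequential Anal.} 30, 356--399.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example
of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the
bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\item Cao, M., Park, J. and He, D. (2017). A test for the $k$ sample
Behrens-Fisher problem in high dimensional data. arXiv:1710.07878.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional
data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\item Dehling, H. and Mikosch, T. (1994). Random quadratic forms and the
bootstrap for $U$-statistics. \emph{J. Multivariate Anal.} 51, 392--413.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic
forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal
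distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Hu, J., Bai, Z., Wang, C. and Wang, W. (2017). On testing the equality of
high dimensional mean vectors with unequal covariance matrices.
\emph{Ann. Inst. Statist. Math.} 69, 365--387. arXiv:1406.6569.
\item Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$
asymptotically $F$-distributed? arXiv:2610.12903.
\item Liu, A., Yan, G. and Wang, Z. (2026). Adaptive tests of pricing
restrictions with observed and latent factors. arXiv:2611.25549.
\item Mallows, C. L. (1972). A note on asymptotic joint normality.
\emph{Ann. Math. Statist.} 43, 508--515.
\item Rotar', V. I. (1979). Limit theorems for polylinear forms.
\emph{J. Multivariate Anal.} 9, 511--530.
\item Schott, J. R. (2007). Some high-dimensional tests for a one-way MANOVA.
\emph{J. Multivariate Anal.} 98, 1825--1839.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation
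with methods for dissimilarities. \emph{Ann. Statist.} 42, 2382--2412.
\item Wang, P. (2026). Two-sample Behrens-Fisher problems for high-dimensional
data: noncentral normal-reference inference. arXiv:2611.14598.
\item Wang, R. and Xu, W. (2022). An approximate randomization test for
high-dimensional two-sample Behrens-Fisher problem under arbitrary covariances.
arXiv:2108.01860.
\item Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for
high-dimensional data. arXiv:1405.7244.
\item Yamada, T., Himeno, T., Tillander, A. and Pavlenko, T. (2020). Test for
mean matrix in GMANOVA model under heteroscedasticity and non-normality for
high-dimensional data. arXiv:2008.04692.
\end{list}}

\end{document}
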